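# VAPNIK–CHERVONENKIS NUMBERS BY SLICING

Claude

*Autonomous unpublished manuscript*

For a class $\mathscr C$ of subsets of a set $X$, write $V(\mathscr C)$ for the least $n$ such that $\mathscr C$ shatters no $n$-element set. Wenocur and Dudley proved that $V(\mathscr C)=m+1$ when $\mathscr C$ consists of the sets $\{x:g(x)>0\}$, with $g$ ranging over a translate of an $m$-dimensional vector space of real functions on $X$. We obtain both the upper and the lower bound from one short induction, in which the value of $g$ at a point is held fixed. The only fact needed from linear algebra is that the kernel of a nonzero linear functional has codimension one.

## 1. Introduction

Let $\mathscr C$ be a class of subsets of $X$. A finite set $A\subset X$ is *shattered* by $\mathscr C$ if each of its subsets equals $A\cap C$ for some $C\in\mathscr C$. Subsets of shattered sets are shattered, so $V(\mathscr C)=m+1$ means that the largest shattered sets have $m$ elements. For a real function $g$ on $X$ and a family $K$ of such functions, put

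$$\operatorname{pos}(g):=\{x:g(x)>0\},\qquad \operatorname{pos}(K):=\{\operatorname{pos}(g):g\in K\}.$$

Let $H$ be a vector space of real functions on $X$, of finite dimension $m$. By a *translate* of $H$ we mean a family $f+H$, where $f$ is any real function on $X$. The equality $V(\operatorname{pos}(H))=m+1$ goes back to Cover [3] and Dudley [5, Theorem 7.2]. The main theorem of Wenocur and Dudley [9, Theorem 3.1] extends it to all translates; see also [1, Chapter 3] and [7, Section 4.2].

The usual proof has two separate parts. For the upper bound, one restricts to $m+1$ points, takes a nonzero vector $v$ orthogonal to the restricted space, and shows by an inner product computation that $\{v>0\}$ cannot be cut out. This requires the right choice between $v$ and $-v$, which is made in one way if $(v,f)\ne0$ and in another if $(v,f)=0$. For the lower bound, one invokes the existence of $m$ points at which $H$ interpolates arbitrary values, a form of the equality of row and column rank.

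One can also eliminate $f$ by comparing two functions that cut out complementary subsets. In geometric form this is Dudley's argument for balls [6] (see also [2]), and Depersin [4, Lemma 3] uses it for linear functionals with a threshold. It reduces the upper bound to the case $f=0$, which is then settled by orthogonality or by Radon's theorem.

The proof below uses no orthogonal vector, choice of sign, interpolation theorem or prior treatment of $f=0$. Both bounds come from the observation that fixing the value at a suitable point slices $f+H$ into translates of a single space of dimension $m-1$.

One step is classical: if a pattern of signs occurs on both sides of a hyperplane, then by convexity it occurs on the hyperplane. This underlies Schläfli's count of regions [8] and Cover's count of dichotomies [3], the closest earlier arguments. They treat homogeneous inequalities in general position, and Cover reverses the step by a small perturbation. Our contribution is to run the induction over all translates at once. Two parallel slices then replace the perturbation, and neither counting nor general position is needed.

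Section 2 gives the proof and recovers the corollaries in [9] on nonnegativity sets and balls. Section 3 notes that the bound in [9] for intersections of linearly ordered classes also follows by removing one point at a time.

## 2. Positivity sets for translates of a vector space

**Definition.** A function $g$ *cuts $S$ out of* $A$ if $A\cap\operatorname{pos}(g)=S$. A family $K$ of functions *shatters* $A$ if $\operatorname{pos}(K)$ does.

**Theorem 2.1** (Wenocur and Dudley). *Let $H$ be a vector space of real functions on a set $X$, of finite dimension $m$. Then*

(i) *no translate of $H$ shatters a set of more than $m$ elements;*

(ii) *some set of $m$ elements is shattered by every translate of $H$.*

*Hence $V(\operatorname{pos}(f+H))=m+1$ for every real function $f$ on $X$.*

**Proof.** We use induction on $m$. If $m=0$, a translate consists of one function and shatters just the empty set.

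Let $m\ge1$. Call $a\in X$ *free* if $h(a)\ne0$ for some $h\in H$. For such a point, evaluation at $a$ maps $H$ onto $\mathbb R$. So its kernel $H_a$ has dimension $m-1$, and for any translate $K$ of $H$, each slice

$$K_t:=\{g\in K:g(a)=t\},\qquad t\in\mathbb R,$$

is a translate of $H_a$.

(i) Suppose $K$ shatters $B\cup\{a\}$, where $a\notin B$. The members of $K$ do not all agree at $a$, so $a$ is free. Each $S\subset B$ is cut out of $B$ by two functions $g,g'\in K$ with $g(a)\le0<g'(a)$. Every function on the segment from $g$ to $g'$ lies in $K$ and cuts $S$ out of $B$, and one of them vanishes at $a$. Thus $K_0$ shatters $B$, and $\operatorname{card}B\le m-1$ by induction.

(ii) Since $H\ne\{0\}$, there is a free point $a$. By induction, some set $B$ of $m-1$ elements is shattered by every translate of $H_a$. As $H_a$ itself shatters $B$ and vanishes at $a$, we have $a\notin B$. For any translate $K$ of $H$, both $K_0$ and $K_1$ shatter $B$. So the members of $K_0$ cut out all subsets of $B\cup\{a\}$ that omit $a$, and the members of $K_1$ cut out all those that contain $a$. $\square$

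Zeros of $g$ or $g'$ on $B$ need no attention in (i), because both $(0,\infty)$ and $(-\infty,0]$ are convex. In (ii), the slice $K_1$ is not a vector space even when $K=H$, which is why the induction is made over all translates.

The next two consequences are Corollaries 3.2 and 3.3 of [9], and are deduced in the same way as there. Let $\operatorname{nn}(K)$ be the class of sets $\operatorname{nn}(g):=\{x:g(x)\ge0\}$, $g\in K$.

**Corollary 2.2.** *For $H$ and $f$ as in Theorem 2.1, $V(\operatorname{nn}(f+H))=m+1$.*

**Proof.** The members of $\operatorname{nn}(f+H)$ are the complements of those of $\operatorname{pos}(-f+H)$, so the two classes shatter the same sets. $\square$

**Corollary 2.3.** *For $k\ge1$, let $\mathscr C$ be the class of all open Euclidean balls, or of all closed Euclidean balls, of positive radius in $\mathbb R^k$. Then $V(\mathscr C)=k+2$.*

**Proof.** Let $H$ be the $(k+1)$-dimensional space of affine functions, and let $f(x)=-|x|^2$. Then $f+H$ consists of the functions $g(x)=r-|x-c|^2$, with $c\in\mathbb R^k$ and $r\in\mathbb R$. For $r>0$, the sets $\operatorname{pos}(g)$ and $\operatorname{nn}(g)$ are the open and closed balls. For $r\le0$ they have at most one point, so their intersections with a finite set can also be obtained from small balls. Now apply Theorem 2.1 and Corollary 2.2. $\square$

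The case of closed balls is due to Dudley [6].

## 3. Intersections of linearly ordered classes

In part (i) above, giving up one point of a shattered set removed one dimension. For intersections, it removes one factor. The following result is [9, Theorem 2.1]. Its original proof, by counting, is equally short, and we include this one to show the parallel.

**Proposition 3.1.** *Suppose that each of the classes $\mathscr C_1,\dots,\mathscr C_n$ of subsets of $X$ is linearly ordered by inclusion. Then the class $\mathscr C$ of all sets $C_1\cap\dots\cap C_n$, $C_i\in\mathscr C_i$, has $V(\mathscr C)\le n+1$.*

**Proof.** We use induction on $n$. For $n=0$ the class is $\{X\}$, which shatters just the empty set.

Let $n\ge1$, and let $\mathscr C$ shatter $A\ne\emptyset$. The proper subsets of $A$ of the form $A\cap C$, $C\in\mathscr C_n$, form a finite chain, so some $a\in A$ lies in none of them. Thus a member of $\mathscr C_n$ that contains $a$ contains all of $A$.

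Given $S\subset A\setminus\{a\}$, write $S\cup\{a\}=A\cap C_1\cap\dots\cap C_n$. Then $A\subset C_n$, so the last factor can be dropped. Hence the intersections formed from the first $n-1$ classes shatter $A\setminus\{a\}$, and $\operatorname{card}A\le n$ by induction. $\square$

## References

[1] M. Anthony and P.L. Bartlett, Neural Network Learning: Theoretical Foundations (Cambridge University Press, Cambridge, 1999).

[2] G. Bhusal, D. Do, E. Merkurjev, K. Miller and S. Wojtowytsch, VC-dimension of distance-ball classifiers in geometric machine learning, arXiv:2611.13337 (2026).

[3] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. EC-14 (1965) 326–334.

[4] J. Depersin, Robust subgaussian estimation with VC-dimension, arXiv:2004.11734 (2020).

[5] R.M. Dudley, Central limit theorems for empirical measures, Ann. Probability 6 (1978) 899–929; Correction, 7 (1979) 909–911.

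[6] R.M. Dudley, Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points, Adv. in Math. 31 (1979) 306–308.

[7] R.M. Dudley, Uniform Central Limit Theorems (Cambridge University Press, Cambridge, 1999).

[8] L. Schläfli, Theorie der vielfachen Kontinuität, in: Gesammelte Mathematische Abhandlungen I (Birkhäuser, Basel, 1950).

[9] R.S. Wenocur and R.M. Dudley, Some special Vapnik–Chervonenkis classes, Discrete Math. 33 (1981) 313–318.
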